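# A Short Proof of the Parametric Rate for Sliced Wasserstein Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Wasserstein regression relates multivariate distributional responses to Euclidean predictors. The main theorem of Chen, Zhou and Müller states that the global slice-averaged estimator converges at the parametric rate, whether the response densities are known or estimated. We prove both cases at once from a least squares identity, the contraction property of convex projections and an elementary inequality for quantiles. No entropy bound, empirical process or central limit theorem is used. The proof gives the rate $n^{-1/2}$ uniformly over bounded sets of predictors and dispenses with two of the original assumptions. A fourth moment condition on the predictors, tacit in the original, is made explicit, and we show that it cannot be dropped. The argument also gives a corrected form of the companion theorem on slice-wise regression.

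## 1 Introduction

Regression with multivariate distributions as responses is difficult because their Wasserstein distance has no closed form. Chen, Zhou and Müller (2026), henceforth CZM, represent each distribution by a family of univariate slices and apply Fréchet regression (Petersen and Müller, 2019). Their main result, Theorem 6.1, concerns global slice-averaged Wasserstein (GSAW) regression. For both known and estimated densities it gives the rate $n^{-1/2}$ at a fixed predictor and $n^{-1/(2+\epsilon)}$ uniformly on balls.

The proof in CZM treats known densities by metric entropy and M-estimation. The local entropy condition involved is delicate, and it already fails in the univariate Wasserstein space (Im, Jeon and Park, 2026). The simplest alternative we know is due to Petersen and Müller (2026). It covers spaces isometric to closed convex subsets of a Hilbert space by combining limit theory for Hilbert-valued regression with a projection. Park and Gaynanova (2026) obtain the uniform rate $n^{-1/2}$ for univariate distributions in this way. The conclusion for known densities therefore follows from existing work.

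For estimated densities, the only argument we know is the additional perturbation step in CZM. It bounds the largest of the $n$ density estimation errors and compares the quadratic Wasserstein distance with the $L^2$ distance. The comparison is derived from an inequality of Gibbs and Su (2002), which, however, concerns the Wasserstein distance of order one.

Our proof keeps the projection, which appears in all three treatments, and shortens the rest in two ways.

* The empirical weights reproduce affine functions, so the error before projection is a weighted mean of residuals. This textbook identity replaces the limit theory by a variance computation. The density estimation errors are simply part of the residuals, so no intermediate estimator and no bound on their maximum is needed.
* The Wasserstein comparison follows by measuring the mass between two corresponding quantiles. That a lower density bound controls quantiles is classical. The form used here also allows different supports.

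The paper is organized as follows. Sections 2 and 3 recall the setting, Section 4 states the results and Section 5 discusses their scope. Density estimation and all proofs are in the Appendix. The whole proof of the main theorem consists of Lemmas B.1 and B.2 and Section C.1.

## 2 Slicing Transforms and Sliced Distance

### 2.1 Preliminaries

We identify distributions with their densities and keep the assumption labels of CZM. The $L^2$ and supremum distances are $d_2$ and $d_\infty$, and $C$ denotes constants that do not depend on $n$. Let $\mathcal F$ be a class of probability densities with common support $D\subset\mathbb R^p$, and let $\mathcal G$ be a class of probability densities on $\mathbb R$, such that:

**(D1)** $D$ is compact and convex.

**(F1)** Each $f\in\mathcal F$ satisfies $1/M_0\le f\le M_0$ on $D$. Its derivatives up to an order $k\ge2$ are continuous and bounded there, uniformly in $f$.

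**(D2)** The support $I(g)$ of each $g\in\mathcal G$ is a compact interval inside a fixed interval $[-R,R]$.

**(G1)** Each $g\in\mathcal G$ satisfies $1/M_1\le g\le M_1$ on $I(g)$. Its derivatives up to order $k$ are continuous and bounded there, uniformly in $g$.

Write $F_g$ and $Q_g$ for the distribution and quantile functions of $g$. The quadratic Wasserstein distance is $d_W(g,h)=\|Q_g-Q_h\|_{L^2(0,1)}$. CZM only say that $I(g)$ is compact. We read it as an interval because their comparison $d_W\le Cd_2$ requires this: moving mass $\delta$ across a gap costs order $\delta^{1/2}$.

### 2.2 Slicing Transforms

Let $\Theta$ be the unit sphere with its uniform probability measure. Let $\Lambda_\Theta\subset L^2(\Theta\times\mathbb R)$ consist of the measurable maps $\Theta\to\mathcal G$. A slicing transform is a map $\psi:\mathcal F\to\Lambda_\Theta$ satisfying:

**(T0), (T2)** $\psi$ is injective, with inverse $\psi^{-1}$ on its image.

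**(T1)** $d_2(\psi(f_1)(\theta),\psi(f_2)(\theta))\le C_0\,d_2(f_1,f_2)$ for all $f_1,f_2,\theta$.

Condition (T4) of CZM restates that $\psi$ takes values in $\Lambda_\Theta$. Slice-wise regression also needs regularized inverses $\psi_\tau^{-1}:\Lambda_\Theta\to\mathcal F$, $\tau\ge\tau_0$.

**(T3)** There are $C_1(\tau)\downarrow0$, an increasing $C_2(\tau)>0$ and $\delta_0>0$ such that, for $f\in\mathcal F$ and $d_2(\psi(f),\lambda)\le\delta_0$,
$$
d_\infty\big(\psi_\tau^{-1}\psi(f),f\big)\le C_1(\tau),\qquad
d_\infty\big(\psi_\tau^{-1}\psi(f),\psi_\tau^{-1}\lambda\big)\le C_2(\tau)\,d_2(\psi(f),\lambda).
$$

### 2.3 Sliced Distance

Let $\mathcal H=L^2(\Theta\times(0,1))$, with norm $\|\cdot\|$. Replacing each slice by its quantile function maps $\Lambda_\Theta$ bijectively onto a set $\Gamma_\Theta\subset\mathcal H$, whose elements have norm at most $R$. Denote the inverse map by $\varrho$. The slice-averaged Wasserstein distance is
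$$
d_{SW}(f_1,f_2)=\|\widetilde\psi(f_1)-\widetilde\psi(f_2)\|,\qquad \widetilde\psi=\varrho^{-1}\circ\psi .
$$

## 3 Regression Models and Estimation

Let $(X_i,f_i)$, $1\le i\le n$, be independent copies of a random pair $(X,f)\in\mathbb R^q\times\mathcal F$, with $\Sigma=\operatorname{Var}(X)$ positive definite. Put $Y=\widetilde\psi(f)$ and $Y_i=\widetilde\psi(f_i)$. A bar denotes an average over $i$, and $\hat\Sigma=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$. The regression weights are
$$
s(X,x)=1+(X-EX)^\top\Sigma^{-1}(x-EX),\qquad
s_i(x)=1+(X_i-\bar X)^\top\hat\Sigma^{-1}(x-\bar X).
$$
We work on the event that $\hat\Sigma$ is invertible, whose probability tends to one.

If the densities are known, set $\hat Y_i=Y_i$. Otherwise set $\hat Y_i=\widetilde\psi(\hat f_i)$, where $\hat f_i$ is the kernel estimate of Appendix A. For $\mathcal K\subset\mathcal H$ define
$$
\gamma(x)=\operatorname*{arg\,min}_{\gamma\in\mathcal K}E\big[s(X,x)\|Y-\gamma\|^2\big],\qquad
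\hat\gamma(x)=\operatorname*{arg\,min}_{\gamma\in\mathcal K}\frac1n\sum_{i=1}^n s_i(x)\|\hat Y_i-\gamma\|^2. \tag{1}
$$

GSAW regression takes $\mathcal K=\widetilde\psi(\mathcal F)$. Its target and estimator are
$$
m^{SAW}(x)=\widetilde\psi^{-1}\gamma(x),\qquad \hat m^{SAW}(x)=\widetilde\psi^{-1}\hat\gamma(x).
$$
Global slice-wise (GSWW) regression takes $\mathcal K=\Gamma_\Theta$. Its target and estimator are
$$
m^{SWW}(x)=\widetilde\psi^{-1}\gamma(x),\qquad \hat m_\tau^{SWW}(x)=\psi_\tau^{-1}\varrho\hat\gamma(x).
$$

## 4 Asymptotic Convergence

The conditions of Section 2.1 and (T0)–(T2) are in force throughout. We also use the following.

**(A1)** $\widetilde\psi(\mathcal F)$ is closed and convex in $\mathcal H$.

**(A2)** The minimizer $\gamma(x)$ over $\Gamma_\Theta$ belongs to $\widetilde\psi(\mathcal F)$.

**(M)** $E|X|^4<\infty$.

CZM list only second moments. Condition (M) is assumed in the corrected version of the Petersen–Müller theory on which they rely, and their theorem is false without it by Proposition 4.1(a).

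**Theorem 4.1 (Convergence of GSAW regression).** *Assume (A1) and (M). If the densities are estimated, assume also (F1′), (P1) and (K1) of Appendix A. Then, for every bounded $S\subset\mathbb R^q$,*
$$
\sup_{x\in S}d_{SW}\big(m^{SAW}(x),\hat m^{SAW}(x)\big)=O_p(n^{-1/2}).
$$

Taking $S$ to be a point or a ball gives all the conclusions of Theorem 6.1 of CZM, without the $\epsilon$ in the uniform rate. Their smoothness condition (F2), $k>p/2$, and their covering condition (K2) on the kernel are not needed.

For GSWW regression we adopt the standing premise of CZM that $\Gamma_\Theta$ is closed and convex. The fitted and target slices may have different supports. We measure this by the length of the symmetric difference,
$$
e_n=\sup_{x\in S}\int_\Theta\big|I(\varrho\gamma(x)(\theta))\,\triangle\,I(\varrho\hat\gamma(x)(\theta))\big|\,d\theta .
$$

**Theorem 4.2 (Convergence of GSWW regression).** *Let $\Gamma_\Theta$ be closed and convex and let $S$ be bounded. Assume (T3), (M), and (A2) for $x\in S$. If the densities are estimated, assume also (F1′), (P1) and (K1). Then, for any sequence $\tau=\tau_n$,*
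$$
\sup_{x\in S}d_\infty\big(m^{SWW}(x),\hat m_\tau^{SWW}(x)\big)
=O_p\Big(C_1(\tau)+C_2(\tau)\big(n^{-1/3}+e_n^{1/2}\big)\Big).
$$

Theorem 6.2 of CZM has the factor $n^{-2/7}$, or $n^{-2/(7+\epsilon)}$ uniformly, and no support term. Its interpolation step requires the two slices to be smooth on one common interval. If the densities in $\mathcal G$ share their support, then $e_n=0$ and Theorem 4.2 improves both rates. For varying supports we do not recover the original statement, and part (b) below shows that it can fail.

**Proposition 4.1.**

*(a) Suppose (A1) holds and $\mathcal F$ has at least two elements. There is a law of $(X,f)$ with $q=1$ and $EX^2<\infty$ for which the GSAW error at $x=1$, with known densities, has exact order $n^{-1/3}$ in probability.*

*(b) The assumptions of Theorem 4.2 do not imply the bound $O_p(C_1(\tau)+C_2(\tau)n^{-2/7})$, however large $k$ is.*

## 5 Discussion and Outlook

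The proof of Theorem 4.1 uses (T1) and (G1) only to obtain
$$
d_{SW}(f,\hat f)\le C\,d_2(f,\hat f). \tag{2}
$$
This matters for the Radon transform, the leading example in CZM. Its slices can vanish at the ends of their supports, for instance when $D$ is a disc, so it need not satisfy (G1).

Nevertheless (2) holds for it. Peyre (2018, Theorem 1) proves that the quadratic Wasserstein distance on $\mathbb R^p$ satisfies
$$
W_2(f,\hat f)\le2\sup\Big\{\int\phi\,(\hat f-f):\ \phi\in C^1,\ \int|\nabla\phi|^2f\le1\Big\}.
$$
The Poincaré inequality on the convex body $D$ states that $\|\phi-\phi_D\|_{L^2(D)}\le C\|\nabla\phi\|_{L^2(D)}$, where $\phi_D$ is the mean of $\phi$ on $D$. Since $f\ge1/M_0$ and $\int(\hat f-f)=0$, the supremum is at most $C\,d_2(f,\hat f)$. Also $d_{SW}\le W_2$, because $z\mapsto\langle z,\theta\rangle$ is 1-Lipschitz. Thus Theorem 4.1 extends to the Radon transform whenever (A1) holds.

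As in CZM, convexity remains an assumption, and it would be useful to know for which classes and transforms it holds. We have not treated the local regression models in their appendix.

# Appendix

## A Preliminary Density Estimation Step

When the densities are not observed, CZM use the following sampling model.

**(F1′)** On $D$ we have $f_i=f_i^*/\int_Df_i^*$, where $f_i^*$ is a random density on $\mathbb R^p$. On a fixed neighborhood of $D$, the $f_i^*$ satisfy the bounds in (F1).

**(P1)** Given $f_i^*$, one observes an independent sample $Z_{i1},\dots,Z_{iN_i}$ from it, where $\min_iN_i\gtrsim n^{(p+4)/4}$.

**(K1)** The kernel $\kappa$ is a bounded, symmetric probability density with compact support.

The estimates are
$$
\check f_i(z)=\frac1{N_ib_i^p}\sum_{j=1}^{N_i}\kappa\Big(\frac{z-Z_{ij}}{b_i}\Big),\qquad
\hat f_i=\frac{\check f_i\mathbf 1_D}{\int_D\check f_i}.
$$
If the denominator vanishes, let $\hat f_i$ be a fixed member of $\mathcal F$. The bandwidth is $b_i\asymp N^{-1/(p+4)}$, where $N$ may be either $N_i$ or $\min_jN_j$. In both cases (P1) gives
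$$
\max_i\big\{b_i^4+(N_ib_i^p)^{-1}\big\}=O(n^{-1}). \tag{3}
$$

The regression estimator is defined only if $\psi$ can be applied to $\hat f_i$. As in CZM, it is understood that $\psi(\hat f_i)\in\Lambda_\Theta$ and that (T1) applies to the pair $(f_i,\hat f_i)$.

## B Auxiliary Lemmas

**Lemma B.1.** *For $g,h\in\mathcal G$ and $0<t<1$,*
$$
|Q_g(t)-Q_h(t)|\le\max(M_1,R)\,\|g-h\|_1 .
$$

*Proof.* Say $u=Q_g(t)\le v=Q_h(t)$. If the supports are disjoint, then $v-u\le2R=R\|g-h\|_1$. Otherwise their union is an interval containing $[u,v]$, and $g+h\ge1/M_1$ on it. Since $F_g(u)=F_h(v)=t$ and $|F_g-F_h|\le\frac12\|g-h\|_1$,
$$
\frac{v-u}{M_1}\le\int_u^v(g+h)=(F_g-F_h)(u)+(F_g-F_h)(v)\le\|g-h\|_1 .\qquad\square
$$

**Lemma B.2.** *Let $\mathcal K\subset\mathcal H$ be nonempty, closed and convex. Assume (M) and*
$$
\max_iE\|\hat Y_i-Y_i\|^2=O(n^{-1}). \tag{4}
$$
*Then the minimizers in (1) exist and are unique, and $\sup_{x\in S}\|\hat\gamma(x)-\gamma(x)\|=O_p(n^{-1/2})$ for every bounded $S$.*

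*Proof.* Translating $X$ and $S$, assume $EX=0$. Put
$$
L(x)=E[s(X,x)Y]=EY+x^\top\Sigma^{-1}E[XY],\qquad
\hat L(x)=\frac1n\sum_is_i(x)\hat Y_i,
$$
where $XY\in\mathcal H^q$ is formed coordinatewise.

The weights have mean one. Hence, up to terms free of $\gamma$, the objectives in (1) are $\|\gamma-L(x)\|^2$ and $\|\gamma-\hat L(x)\|^2$. Their minimizers are the projections of $L(x)$ and $\hat L(x)$ onto $\mathcal K$. Projection onto a nonempty closed convex subset of a Hilbert space is well defined and 1-Lipschitz, so
$$
\|\hat\gamma(x)-\gamma(x)\|\le\|\hat L(x)-L(x)\|.
$$

We have $n^{-1}\sum_is_i(x)=1$ and $n^{-1}\sum_is_i(x)X_i=x$. As $L$ is affine, this gives $n^{-1}\sum_is_i(x)L(X_i)=L(x)$. In terms of the residuals $r_i=\hat Y_i-L(X_i)$, therefore,
$$
\hat L(x)-L(x)=\frac1n\sum_is_i(x)r_i
=\bar r+(x-\bar X)^\top\hat\Sigma^{-1}\big(\overline{Xr}-\bar X\bar r\big). \tag{5}
$$
By the law of large numbers, $\bar X$ and $\hat\Sigma^{-1}$ are $O_p(1)$. It remains to show that $\bar r$ and $\overline{Xr}$, which do not involve $x$, are $O_p(n^{-1/2})$.

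Let $\xi$ be either $1$ or a coordinate of $X$, and let $\varepsilon=Y-L(X)$. The formula for $L$ gives $E[\xi\varepsilon]=0$. Since $\|\varepsilon\|\le C(1+|X|)$, condition (M) gives $E\|\xi\varepsilon\|^2<\infty$. Write $r_i=\varepsilon_i+(\hat Y_i-Y_i)$. The $\xi_i\varepsilon_i$ are independent and centered, hence orthogonal. Using this for the first part and Cauchy–Schwarz for the second,
$$
E\Big\|\frac1n\sum_i\xi_ir_i\Big\|
\le\Big(\frac{E\|\xi\varepsilon\|^2}{n}\Big)^{1/2}
+\Big(E\xi^2\,\max_iE\|\hat Y_i-Y_i\|^2\Big)^{1/2}=O(n^{-1/2}).
$$
Markov's inequality completes the proof. $\square$

The last lemma is needed only for Theorem 4.2. It follows the route of CZM from quantiles through distribution functions to densities. Their kernel smoothing step is replaced by the finite difference argument familiar from Landau–Kolmogorov inequalities.

**Lemma B.3.** *For $g,h\in\mathcal G$,*
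$$
d_2^2(g,h)\le C\big(d_W(g,h)^{4/3}+|I(g)\triangle I(h)|\big).
$$

*Proof.* Assume $g\ne h$. Put $a=d_W(g,h)^{1/3}$, $e=|I(g)\triangle I(h)|$ and $J=I(g)\cap I(h)$. If $|J|<4a$, then $1/M_1\le|I(g)|\le4a+e$. The right side of the claim is then bounded below, while the left side is at most $2M_1$.

Suppose $|J|\ge4a$ and let $U=F_g-F_h$. Since $F_h$ is $M_1$-Lipschitz,
$$
\int_JU^2\le M_1\int U^2g
=M_1\int_0^1\big\{F_h(Q_h(t))-F_h(Q_g(t))\big\}^2dt\le M_1^3a^6 .
$$
Take $\ell=a$ on the left half of $J$ and $\ell=-a$ on the right half. By (G1), $U'''$ is uniformly bounded on $J$, so Taylor's formula gives
$$
g(u)-h(u)=\frac{4U(u+\ell)-U(u+2\ell)-3U(u)}{2\ell}+O(a^2),\qquad u\in J.
$$
Hence $\int_J(g-h)^2\le Ca^4$. The integral outside $J$ is at most $M_1^2e$. $\square$

## C Proofs

### C.1 Proof of Theorem 4.1

The error in the theorem is $\|\hat\gamma(x)-\gamma(x)\|$ with $\mathcal K=\widetilde\psi(\mathcal F)$. By Lemma B.2 it suffices to check (4), which is trivial for known densities.

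For estimated densities, drop the index $i$ and let $\eta=\|\check f-f^*\|_{L^2(D)}$. All constants below are uniform in $i$. For large $n$ and $z\in D$, the kernel window lies in the neighborhood from (F1′). Given $f^*$, the variance of $\check f(z)$ is then at most $M_0\|\kappa\|_2^2/(Nb^p)$. By Taylor's formula and the symmetry of $\kappa$, its bias is
$$
\int\kappa(t)\{f^*(z-bt)-f^*(z)\}\,dt=O(b^2).
$$
Thus $E\eta^2=O(n^{-1})$ by (3), and it is enough to show that $\|\hat Y-Y\|\le C\eta$.

Let $c=\int_Df^*\ge|D|/M_0$ and $\check c=\int_D\check f$, so that $|\check c-c|\le|D|^{1/2}\eta$. If $\check c<c/2$, then $\eta\ge|D|^{1/2}/(2M_0)$, and the claim follows from $\|\hat Y-Y\|\le2R$.

If $\check c\ge c/2$, the identity
$$
\check c\,(\hat f-f)=(\check f-f^*)+(c-\check c)f\quad\text{on }D
$$
gives $d_2(\hat f,f)\le C\eta$. Lemma B.1, Cauchy–Schwarz on $[-R,R]$ and (T1) now yield
$$
\|\hat Y-Y\|\le C\sup_\theta\|\psi(\hat f)(\theta)-\psi(f)(\theta)\|_1\le C\,d_2(\hat f,f)\le C\eta .\qquad\square
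$$

### C.2 Proof of Theorem 4.2

Section C.1 verifies (4) without using (A1), so Lemma B.2 applies with $\mathcal K=\Gamma_\Theta$. Integrating Lemma B.3 over $\Theta$ and using Jensen's inequality gives
$$
\sup_{x\in S}d_2\big(\varrho\gamma(x),\varrho\hat\gamma(x)\big)
\le C\sup_{x\in S}\|\gamma(x)-\hat\gamma(x)\|^{2/3}+Ce_n^{1/2}
=O_p(n^{-1/3})+Ce_n^{1/2}.
$$
By (A2), $\varrho\gamma(x)=\psi(m^{SWW}(x))$. The second inequality in (T3) extends to all $\lambda$ at the cost of a constant factor, since its left side is at most $M_0$ and $C_2(\tau)\ge C_2(\tau_0)>0$. The two inequalities in (T3) and the triangle inequality now give the result. $\square$

### C.3 Proof of Proposition 4.1

(a) Choose two points $\gamma_0\pm v\in\widetilde\psi(\mathcal F)$ with $v\ne0$. Let $X$ be symmetric with $P(|X|>t)=t^{-3}$ for $t\ge1$, and let $Y=\gamma_0+\operatorname{sign}(X)v$. Then $E|X|=3/2$ and $EX^2=3$, so
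$$
L(1)=\gamma_0+\tfrac12v,\qquad
\hat L(1)=\gamma_0+\Big(\frac{3}{2\hat\Sigma}+O_p(n^{-1/2})\Big)v .
$$
With probability tending to one, both points lie on the segment between $\gamma_0\pm v$ and are left fixed by the projection. Since $P(X^2>t)=t^{-3/2}$ for $t\ge1$, the classical stable limit theorem shows that $n^{1/3}(\hat\Sigma-3)$ converges in distribution to a nondegenerate stable law of index $3/2$. The error therefore has exact order $n^{-1/3}$.

(b) Let $\mathcal F=\{f^{(-1)},f^{(0)},f^{(1)}\}$ consist of three distinct smooth positive densities on $D$. Let $\mathcal G=\{\mathbf 1_{[t,t+1]}:|t|\le1\}$ and $\psi(f^{(j)})(\theta)=\mathbf 1_{[j,j+1]}$. Then (T0)–(T2) hold, and
$$
\Gamma_\Theta=\{(\theta,u)\mapsto u+t(\theta):\ |t(\theta)|\le1\}
$$
is closed and convex. For $\tau\ge2$, set $\psi_\tau^{-1}(\lambda)=f^{(j)}$ if $d_2(\lambda,\psi(f^{(j)}))<1/\tau$, and set it equal to $f^{(1)}$ if there is no such $j$. Then (T3) holds with $C_1(\tau)=1/\tau$ and $C_2(\tau)=M_0\tau$.

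Let $f=f^{(\pm1)}$ with equal probabilities, independently of a standard normal $X$, and let the densities be known. Then (A2) holds, with target $f^{(0)}$. At $x=0$ every fitted slice is $\mathbf 1_{[t_n,t_n+1]}$, where $\sqrt n\,t_n$ is asymptotically standard normal. The $d_2$ distance of the fit from $\psi(f^{(0)})$ is $(2|t_n|)^{1/2}$, which has exact order $n^{-1/4}$.

Take $\tau=n^\alpha$ with $1/4<\alpha<2/7$. The estimator then equals $f^{(1)}$ with probability tending to one, although $C_1(\tau)+C_2(\tau)n^{-2/7}\to0$. $\square$
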